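\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\bhth}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\tc}{\mathsf{c}}
\newcommand{\err}{\mathcal{E}}

\title{The Welfare Cost of Dominant Strategies in Two-Stage Repeated Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-stage repeated stochastic games with bounded valuations and costs, and with finitely many types drawn independently across players and days. Satchidanandan and Dahleh used unbounded fines to make truth-telling optimal, in long-run average utility, against opponents who avoid bankruptcy. We make it optimal against all opponents, with bounded payments and the same long-run guarantees of efficiency and individual rationality. We then consider a finite horizon of $L$ days. For every $\varepsilon\in(0,1]$, we give a mechanism in which no deviation gains more than $\varepsilon$ in expected \emph{total} utility against any opponents, and whose total welfare loss is $O(\sqrt{L\ln(L/\varepsilon)})$. This is optimal in the worst case: in one fixed two-player game, every such mechanism loses $\Omega(\min\{L,\sqrt{L\ln(L/\varepsilon)}\})$. In that game, exact dominance costs a constant per day.
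\end{abstract}

\section{Introduction}

An electricity market commits resources a day before its participants learn what it will cost them to produce or to curtail. At that point a participant knows only a probability distribution. The realization arrives in real time, when the operator can still adjust its plan at some expense. The distribution and the realization are both private, and the market reopens every day. A two-stage repeated stochastic game, introduced by Satchidanandan and Dahleh \cite{SD} on the basis of \cite{ISS}, models this situation.

Dominant strategies are hard to obtain in such a game for two reasons. An opponent can announce one distribution and then bid according to another, which tempts a player to correct the first-stage decision by lying. An opponent can also react to past outcomes, which tempts a player to lie in order to steer that reaction. The main theorem of \cite{SD} therefore uses a weaker notion, the Dominant Strategy Non-Bankrupting Equilibrium (DNBE). Inconsistent bids draw fines that grow faster than linearly in time, and truth-telling is a best response to opponents who do not incur an infinite average fine. The mechanism is efficient, and it is individually rational when marginal contributions to welfare are nonnegative. All of these guarantees concern long-run averages, so they ignore any gain from lying that is sublinear in time.

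We strengthen this theorem. Throughout, types are finitely many and independent across players and days, and valuations and costs are bounded.

First, we remove the restriction on the opponents, together with the fines. Theorem~\ref{thm:long} makes truth-telling a dominant strategy equilibrium for the long-run average, with bounded daily payments. The planner sometimes replaces a player's bids by simulated ones. Some such departure is needed, since payments alone cannot give dominance with finite utilities.

Second, we pass from long-run averages to totals over $L$ days. Theorem~\ref{thm:finite} limits the expected total gain from any deviation, against any opponents, to a prescribed $\varepsilon\in(0,1]$. Its total welfare loss is $O(\sqrt{L\ln(L/\varepsilon)})$, with a constant that depends on the game. The main new device is a two-day audit, which elicits one player's type without letting that bid affect anyone else's expected utility.

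Third, Theorem~\ref{thm:lower} shows that the rate, including its logarithm, cannot be improved. There is a fixed game in which, for large $L$ and every $\varepsilon\in[0,1]$, the least achievable loss is of order
\[
\min\{L,\sqrt{L\ln(L/\varepsilon)}\}.
\]
The lower bound covers randomized mechanisms with arbitrarily large payments.

Two conclusions follow for market design. The total reward for lying can be made smaller than any fixed power of $1/L$ at a cost of $O(\sqrt{\ln L/L})$ per day. Making it exactly zero can cost a constant per day, however long the market runs.

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:long} and~\ref{sec:finite} construct the two mechanisms, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:dr} applies the mechanisms to demand response. Section~\ref{sec:related} discusses earlier work, including the ideas that we borrow, and Section~\ref{sec:conclusion} concludes.

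\noindent\textbf{Notation:} Profiles are in boldface, and bids carry hats. A distribution written in place of an argument means that the argument is averaged out, independently of the others. For example, $f(\theta)=\sum_t\theta(t)f(t)$. We set $\ln(L/0)=\infty$.

\section{Problem Formulation}\label{sec:model}

A game has $n$ players, a finite type space $\Delta$ of size $m$, and a set $\Theta$ of distributions on $\Delta$, called supertypes. An outcome $o=(o_1,o_2)\in\mathcal O_1\times\mathcal O_2$ consists of a first-stage decision and a recourse action. It is worth $v_i(t,o)$ to player $i$ of type $t$, and it costs the planner $c(o)$. We choose units so that $|v_i|,|c|\le1$, and put $B=n+1$.

Player $i$ privately knows its supertype $\theta_i$. On day $l$, after $o_1(l)$ is chosen, it privately observes a type $\delta_i(l)\sim\theta_i$. Types are independent across players and days.

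The welfare of an outcome is $\sum_iv_i(\delta_i,o)-c(o)$. As in \cite{SD}, we assume that optimal decision rules exist. The rule $g_2^*(\bth,\mathbf d)$ maximizes welfare at each $\mathbf d\in\Delta^n$ given the first-stage decision $g_1^*(\bth)$. The pair $(g_1^*,g_2^*)$ attains the largest possible expected welfare $W^*(\bth)$. Let $W^*(\bth_{-i})\in[-B,B]$ be the optimal welfare without player $i$, and define the marginal contribution
\[
M_i(\bth)=W^*(\bth)-W^*(\bth_{-i}).
\]
Our individual rationality statements, like that of \cite{SD}, assume that
\begin{equation}\label{eq:marginal}
M_i(\bth)\ge0\quad\text{for all $i$ and $\bth$.}
\end{equation}

\subsection{Mechanisms and strategies}

Before day 1, the players simultaneously submit supertype bids $\hth_i\in\Theta$. On each day $l$, the planner announces $o_1(l)$, collects simultaneous type bids $\widehat\delta_i(l)$, announces $o_2(l)$, and charges payments $p_i(l)$. A \emph{mechanism} specifies these choices as possibly randomized functions of what the planner has seen. Payments have finite expectations.

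A strategy specifies a supertype bid and a randomized rule for the type bids. In \cite{SD}, a type bid may depend on the player's own supertype, types and earlier bids, and on the announced outcomes. We call such a strategy \emph{basic}. Our negative results use only basic strategies.

Our positive results allow more. A bid may depend on the player's current type and on the entire history $\mathcal F_{l-1}$ up to the announcement of $o_1(l)$. This history includes everyone's supertype bids, earlier types and earlier type bids. Given $\mathcal F_{l-1}$, the pairs $(\delta_j(l),\widehat\delta_j(l))$ are independent across $j$.

The \emph{truthful strategy} $T_i$ bids the true supertype and, on every day, the true type.\footnote{In \cite{SD}, strategies that lie on a set of days of density zero are also called truthful. We make no claim for that wider class. The mechanism of \cite{SD} does not cover all of it either: the frequency of lies can tend to zero and still exceed that mechanism's tolerance infinitely often.}

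\subsection{Utilities and dominance}

Player $i$'s utility on day $l$ is $y_i(l)=v_i(\delta_i(l),o(l))-p_i(l)$. Its long-run utility and its total utility over $L$ days are, respectively,
\[
u_i=\liminf_{L\to\infty}\frac1L\sum_{l=1}^Ly_i(l),\qquad U_i=\E\sum_{l=1}^Ly_i(l).
\]

\begin{definition}
Truth-telling is a \emph{dominant strategy equilibrium} of the infinite game if $u_i(T_i,\mathbf S_{-i})\ge u_i(S_i,\mathbf S_{-i})$ almost surely, for all $i$, $\bth$, $S_i$ and $\mathbf S_{-i}$.
\end{definition}

A DNBE requires this inequality only for opponents whose strategies keep their own utilities above $-\infty$.

\begin{definition}
Truth-telling is \emph{$\varepsilon$-dominant} in the $L$-day game if $U_i(T_i,\mathbf S_{-i})\ge U_i(S_i,\mathbf S_{-i})-\varepsilon$ for all $i$, $\bth$, $S_i$ and $\mathbf S_{-i}$.
\end{definition}

\subsection{Mechanism design problem}

In the infinite game, we seek a dominant strategy equilibrium whose average welfare is $W^*(\bth)$. In the $L$-day game, we seek $\varepsilon$-dominance with the least \emph{welfare loss}
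\[
\Gamma=\sup_{\bth\in\Theta^n}\Big\{LW^*(\bth)-\E\big[\text{total welfare when all players are truthful}\big]\Big\}.
\]

\section{An Efficient Dominant Strategy Mechanism for the Long Run}\label{sec:long}

Both of our mechanisms are built from \emph{blocks}. A block has a length $N$ and an error parameter $\beta\in(0,1)$. We number its days $1,\dots,N$. Given the supertype bids, define
\[
w(\mathbf d)=\max_{o_2}\Big[\sum_jv_j(d_j,g_1^*(\bhth),o_2)-c(g_1^*(\bhth),o_2)\Big].
\]
Then $|w|\le B$, and the optimality of the decision rules gives
\begin{equation}\label{eq:opt}
w(\bhth)=W^*(\bhth),\qquad w(\theta_i,\bhth_{-i})\le W^*(\theta_i,\bhth_{-i}).
\end{equation}

\subsection{Effective bids}

Each player starts the block active and may later be suspended. The \emph{effective bid} $z_j(l)$ equals $\widehat\delta_j(l)$ while player $j$ is active. After suspension, it is a fresh independent draw from $\hth_j$. The outcome on day $l$ is
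\[
o(l)=\big(g_1^*(\bhth),\,g_2^*(\bhth,\bz(l))\big).
\]

The purpose of suspension is to control the \emph{imbalance}
\[
D_i(t)=\sum_{l=1}^N\big[w(t,\bz_{-i}(l))-w(t,\bhth_{-i})\big],\qquad t\in\Delta.
\]
This measures how far the other players' bids depart from their announced distributions, as seen by type $t$ of player $i$.

We split the imbalance among the players. For $0\le j\le n$, let $w^j_{i,t}(\bz)$ be the value of $w$ whose $i$th argument is $t$, and whose $k$th argument for $k\ne i$ is $z_k$ if $k\le j$ and $\hth_k$ if $k>j$. Put $\xi^j_{i,t}=w^j_{i,t}-w^{j-1}_{i,t}$. Then
\begin{equation}\label{eq:split}
D_i(t)=\sum_{j=1}^n\sum_{l=1}^N\xi^j_{i,t}(\bz(l)),\qquad|\xi^j_{i,t}|\le2B,\qquad\xi^j_{i,t}(\hth_j,\bz_{-j})=0.
\end{equation}
Player $j$ is suspended from day $l+1$ to the end of the block as soon as, for some $i$ and $t$,
\begin{equation}\label{eq:test}
\Big|\sum_{k=1}^l\xi^j_{i,t}(\bz(k))\Big|\ge r(N,\beta):=2B\sqrt{2N\ln(2mn^2/\beta)}.
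\end{equation}

\subsection{Payments}

On day $l$, player $i$ pays
\begin{equation}\label{eq:pay}
p_i(l)=v_i(z_i(l),o(l))-w(\bz(l))+w(\hth_i,\bz_{-i}(l))-M_i(\bhth).
\end{equation}
The first two terms form a Groves payment. The other two make the expected utility of an active truthful player equal to $M_i(\bhth)$, whatever types the others bid.

\begin{theorem}\label{thm:long}
Fix $\beta_0\in(0,1)$. Run consecutive blocks, the $k$th with length $k$ and error parameter $\beta_0/(2k^2)$.
\begin{enumerate}
\item Truth-telling is a dominant strategy equilibrium.
\item Against any opponents, a truthful player has $u_i=M_i(\theta_i,\bhth_{-i})$ almost surely. This is nonnegative under \eqref{eq:marginal}.
\item If all players are truthful, the average welfare converges almost surely to $W^*(\bth)$. With probability at least $1-\beta_0$, the optimal rules are applied to the true types on every day.
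\item Every daily payment has absolute value at most $5B$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove two lemmas about a single block. We use the maximal Azuma--Hoeffding inequality: a martingale that starts at zero and has increments bounded by $b$ reaches absolute value $r$ within $N$ steps with probability at most $2e^{-r^2/(2Nb^2)}$.

\begin{lemma}\label{lem:test}
For any strategies, with probability at least $1-\beta$, no truthful player is suspended and $|D_i(t)|\le3n\,r(N,\beta)$ for all $i$ and $t$.
\end{lemma}

\begin{proof}
Write $r=r(N,\beta)$, and note that $r\ge2B$. Fix $(j,i,t)$. Consider the running sum of $\xi^j_{i,t}(\bz(l))$, taken over all days if $j$ uses $T_j$, and over the days of suspension otherwise. Whether day $l$ is included is determined by $\mathcal F_{l-1}$. On an included day, $z_j(l)$ has conditional law $\hth_j$ and is conditionally independent of $\bz_{-j}(l)$. By \eqref{eq:split}, the running sum is a martingale. It reaches absolute value $r$ with probability at most $\beta/(mn^2)$.

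With probability at least $1-\beta$, none of these $mn^2$ martingales does so. Then no truthful player is suspended. For any other player, the active days contribute at most $r+2B\le2r$ in absolute value to the inner sum in \eqref{eq:split}, and the days of suspension contribute at most $r$. Summing over $j$ bounds $D_i(t)$.
\end{proof}

Let $\zeta_i(l)=w(\delta_i(l),\bz_{-i}(l))-w(\theta_i,\bz_{-i}(l))$. Given $\mathcal F_{l-1}$, the type $\delta_i(l)$ is independent of $\bz_{-i}(l)$. Hence the $\zeta_i(l)$ are bounded martingale differences under any strategies.

\begin{lemma}\label{lem:block}
For any strategies,
\begin{equation}\label{eq:upper}
\sum_{l=1}^Ny_i(l)\le NM_i(\theta_i,\bhth_{-i})+D_i(\theta_i)-D_i(\hth_i)+\sum_{l=1}^N\zeta_i(l).
\end{equation}
If player $i$ is truthful, the two sides differ by at most $2BN$, and they are equal unless $i$ is suspended.
\end{lemma}

\begin{proof}
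Drop the index $l$. By \eqref{eq:pay},
\[
y_i=\Big[v_i(\delta_i,o)+\sum_{j\ne i}v_j(z_j,o)-c(o)\Big]-w(\hth_i,\bz_{-i})+M_i(\bhth).
\]
The bracket is at most $w(\delta_i,\bz_{-i})$. The gap is at most $2B$, and it vanishes if $z_i=\delta_i$. Replace the bracket by this bound and sum over the block. The result is
\[
\sum_l\zeta_i(l)+D_i(\theta_i)-D_i(\hth_i)+N\big[w(\theta_i,\bhth_{-i})-w(\bhth)+M_i(\bhth)\big].
\]
By \eqref{eq:opt}, the last bracket is at most $M_i(\theta_i,\bhth_{-i})$, with equality if $\hth_i=\theta_i$.
\end{proof}

The error parameters sum to less than $\beta_0$. By the Borel--Cantelli lemma, the conclusion of Lemma~\ref{lem:test} almost surely holds in all but finitely many blocks. So the imbalance of block $k$ is $O(\sqrt{k\ln k})=o(k)$, and the imbalances of the blocks completed by day $L$ sum to $o(L)$. The unfinished block contains $O(\sqrt L)$ days, each with bounded utility. Also, $\sum_{l\le L}\zeta_i(l)=o(L)$ almost surely, by Azuma--Hoeffding and Borel--Cantelli.

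Lemma~\ref{lem:block} now gives $u_i\le M_i(\theta_i,\bhth_{-i})$ almost surely for every strategy. Equality holds for $T_i$, which is suspended only finitely often. Since $\bhth_{-i}$ does not depend on player $i$'s strategy, statements 1 and 2 follow.

If all players are truthful, then $\bz(l)=\boldsymbol\delta(l)$ on all but finitely many days almost surely, and on all days with probability at least $1-\beta_0$. The strong law of large numbers gives statement 3. Statement 4 is immediate from \eqref{eq:pay}.
\end{proof}

Statements 1--3 do not need uniformly bounded valuations or costs. For each $\bhth$ only finitely many outcomes occur, so $B$ can be replaced by a bound that depends on $\bhth$.

The mechanism of \cite{SD} always applies the optimal rules to the submitted bids. Theorem~\ref{thm:long} is out of reach under that restriction.

\begin{proposition}
Suppose that $(g_1^*,g_2^*)$ is applied to the submitted bids on every day. There is a game in which no payment rule, given as a function of the bids, makes truth-telling a dominant strategy equilibrium while keeping the utilities of truthful players finite.
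\end{proposition}

\begin{proof}
Let $\Delta=\mathcal O_1=\mathcal O_2=\{-1,1\}$, and let $\Theta$ consist of the two point masses. Take $v_1=\delta_1o_1o_2/2$, $v_2=\delta_2o_2$ and $c=0$. Then $o_2=\widehat\delta_2$, and $o_1$ is the product of the two announced signs. Let player 2 announce $+1$ and then bid $-1$ every day. A truthful player 1 of either sign has daily valuation $-1/2$. By imitating the other sign, it makes that sign's payments and has daily valuation $1/2$. Dominance would require the two truthful utilities to satisfy $u_+\ge u_-+1$ and $u_-\ge u_++1$.
\end{proof}

\section{A Nearly Dominant Strategy Mechanism for a Finite Horizon}\label{sec:finite}

A single block of length $L$ leaves the term $D_i(\theta_i)-D_i(\hth_i)$ in \eqref{eq:upper}, and this term can be of order $\sqrt L$ or more. In effect, a false supertype bid is a bet on the other players' imbalance. The planner knows $D_i$ at the end of the block, so it could cancel the bet if it had honest samples from $\theta_i$. Obtaining such samples requires outcomes that respond to player $i$'s bids, and these could create new imbalances for the others. The audits below avoid this by undoing each response on the following day.

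\subsection{Audits}

Fix a player $i$. Each $o_1\in\mathcal O_1$ induces a partition of $\Delta$, in which $t$ and $t'$ share a cell if $v_i(t,o_1,\cdot)-v_i(t',o_1,\cdot)$ is constant on $\mathcal O_2$. For each of the finitely many partitions $P$ that arise, fix a decision $o_1^P$ that induces it.

Choose finitely supported lotteries $\lambda^+,\lambda^-$ on $\mathcal O_2$, and define for each player $k$
\[
a_k(t)=\tfrac12\big[v_k(t,o_1^P,\lambda^+)-v_k(t,o_1^P,\lambda^-)\big],\qquad
b_k(t)=\tfrac12\big[v_k(t,o_1^P,\lambda^+)+v_k(t,o_1^P,\lambda^-)\big].
\]
We require that $a_i(t)\ne a_i(t')$ whenever $t$ and $t'$ lie in different cells of $P$. To see that this is possible, take a finite subset of $\mathcal O_2$ on which all the corresponding valuation differences are nonconstant. Each $a_i(t)-a_i(t')$ is then a nonzero affine function on the convex set of pairs of lotteries over this subset. The zero sets of finitely many such functions cannot cover that set.

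Let $\kappa\in(0,1]$ be a lower bound on all these gaps $|a_i(t)-a_i(t')|$, over all pairs $(i,P)$, and let $n_0$ be the number of pairs $(i,P)$. Both depend only on the valuations.

A day \emph{with parameter} $\tau\in[-1,1]$ uses $o_1^P$ and draws $o_2$ from $\frac{1+\tau}2\lambda^++\frac{1-\tau}2\lambda^-$. Its expected value to type $t$ of player $k$ is $b_k(t)+\tau a_k(t)$.

An \emph{$(i,P)$-audit} lasts two days and uses only one type bid, the bid $\widehat\delta_i$ of player $i$ on the first day. Put $\widehat\alpha=a_i(\widehat\delta_i)$ and $\widehat\mu=a_i(\hth_i)$. The parameters of the two days are
\begin{equation}\label{eq:tau}
\tau_1=\frac{\widehat\alpha-\widehat\mu}3,\qquad\tau_2=\frac{2\widehat\mu-\widehat\alpha}3.
\end{equation}
Their sum does not depend on the type bid. Player $i$ pays the fee $\frac16[(\widehat\alpha-\widehat\mu)^2+\widehat\mu^2]$, and every player receives $2$ on each of the two days.

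\subsection{Schedule and settlement}

Given $L\ge2$ and $\varepsilon\in(0,1]$, set
\[
\beta=\frac{\varepsilon}{6BL},\qquad R=3n\,r(L,\beta),\qquad K=\Big\lceil\frac{24R}{\kappa^2}\Big\rceil,\qquad N=L-2n_0K.
\]
If $N\le0$, use a constant outcome and give every player $1$ per day. Otherwise, run one block with parameters $(N,\beta)$, followed by $K$ audits for each pair $(i,P)$ in a fixed order.

Let $\overline D_i=D_i$ if $\max_t|D_i(t)|\le R$, and let $\overline D_i=0$ otherwise. Let $P_i$ be the partition that $g_1^*(\bhth)$ induces for player $i$. In each $(i,P_i)$-audit, player $i$ also pays the \emph{settlement}
\begin{equation}\label{eq:settle}
\frac1K\big[\overline D_i(\widehat\delta_i)-\overline D_i(\hth_i)\big].
\end{equation}
The audits for the other partitions carry no settlement. They are held so that the schedule does not depend on the bids.

\begin{theorem}\label{thm:finite}
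For every $L\ge2$ and $\varepsilon\in(0,1]$, this mechanism has the following properties.
\begin{enumerate}
\item Truth-telling is $\varepsilon$-dominant.
\item Under \eqref{eq:marginal}, a truthful player has $U_i\ge0$ against any opponents.
\item $\Gamma\le C\min\{L,\sqrt{L\ln(L/\varepsilon)}\}$, where $C$ depends only on $n$, $m$, $n_0$ and $\kappa$.
\item Every daily payment has absolute value at most $5B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $K=O(\sqrt{L\ln(L/\varepsilon)})$, and that every mechanism has $\Gamma\le2BL$. If $N\le0$, then $L\le2n_0K$ and all four statements are immediate. Assume that $N\ge1$.

\begin{lemma}\label{lem:audit}
For each audit and each player $i$ there is a number $\gamma\ge2$, depending only on the audit, $\theta_i$ and $\bhth_{-i}$, with the following property. Given the history before the audit, player $i$'s expected utility in it is at most
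\[
\gamma-\frac1K\big[\overline D_i(\theta_i)-\overline D_i(\hth_i)\big]
\]
if it is an $(i,P_i)$-audit, and at most $\gamma$ otherwise. A truthful player $i$ obtains exactly $\gamma$.
\end{lemma}

\begin{proof}
Suppose that a player $j\ne i$ is audited. Player $i$'s types on the two days are independent of $j$'s bid. By \eqref{eq:tau}, player $i$'s expected utility is
\[
\gamma=4+2b_i(\theta_i)+\tfrac13a_i(\theta_i)\,a_j(\hth_j)
\]
under all strategies. This is $4$ plus two expected valuations, so it is at least $2$.

Suppose now that $i$ is audited. Condition also on its first-day type $\delta_i$ and bid $\widehat\delta_i$, and put $\alpha=a_i(\delta_i)$ and $\mu=a_i(\theta_i)$. Its expected valuation over the two days is
\[
b_i(\delta_i)+b_i(\theta_i)+\tau_1\alpha+\tau_2\mu
=b_i(\delta_i)+b_i(\theta_i)+\tfrac13\big[(\alpha-\mu)(\widehat\alpha-\widehat\mu)+\mu\widehat\mu\big].
\]
Let $f(\delta_i)=4+b_i(\delta_i)+b_i(\theta_i)+\frac16[(\alpha-\mu)^2+\mu^2]$, which is at least $2$. Completing the squares shows that the utility before settlement is
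\[
f(\delta_i)-\tfrac16\big[(\alpha-\widehat\alpha-\mu+\widehat\mu)^2+(\mu-\widehat\mu)^2\big]\le f(\delta_i)-\tfrac1{12}(\alpha-\widehat\alpha)^2.
\]
It equals $f(\delta_i)$ under truth-telling. Taking $\gamma=f(\theta_i)$ proves the claim for audits without settlement.

Consider an $(i,P_i)$-audit. If $t$ and $t'$ share a cell of $P_i$, then $w(t,\mathbf d_{-i})-w(t',\mathbf d_{-i})$ does not depend on $\mathbf d_{-i}$, and so $\overline D_i(t)=\overline D_i(t')$. A lie within a cell therefore leaves \eqref{eq:settle} unchanged. A lie across cells lowers it by at most
\[
2R/K\le\kappa^2/12\le(\alpha-\widehat\alpha)^2/12.
\]
In both cases the utility is at most $f(\delta_i)-[\overline D_i(\delta_i)-\overline D_i(\hth_i)]/K$, with equality under truth-telling. The function $\overline D_i$ is fixed before the audit, so averaging over $\delta_i\sim\theta_i$ finishes the proof.
\end{proof}

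Let $U_i^*$ be $NM_i(\theta_i,\bhth_{-i})$ plus the sum of player $i$'s numbers $\gamma$ over all audits. It does not depend on player $i$'s strategy. We have $|D_i|\le2BN$, and Lemma~\ref{lem:test} shows that $D_i\ne\overline D_i$ with probability at most $\beta$. Adding the bounds of Lemmas~\ref{lem:block} and~\ref{lem:audit} gives, for every $S_i$,
\[
U_i(S_i,\mathbf S_{-i})\le U_i^*+\E\big[(D_i-\overline D_i)(\theta_i)-(D_i-\overline D_i)(\hth_i)\big]\le U_i^*+4BN\beta.
\]
A truthful player is suspended with probability at most $\beta$, so the same lemmas give
\[
U_i(T_i,\mathbf S_{-i})\ge U_i^*-2BN\beta.
\]
Statement 1 follows because $6BN\beta\le\varepsilon$. Statement 2 follows because $U_i^*\ge2$ under \eqref{eq:marginal}.

When all players are truthful, the block loses at most $2BN\beta\le1$ in expected welfare, and the audits lose at most $4Bn_0K$. This proves statement 3. Finally, a fee is at most $5/6$ and a settlement is at most $1/12$ in absolute value. With \eqref{eq:pay}, this gives statement 4.
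\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Can a different mechanism lose less, or reach $\varepsilon=0$ with a sublinear loss? In general it cannot.

\begin{theorem}\label{thm:lower}
There is a game with two players, four types and three outcomes, in which $\Theta$ is the set of all distributions on $\Delta$, and there are constants $c_0>0$ and $L_0$, such that the following holds. For all $L\ge L_0$ and $\varepsilon\in[0,1]$, every mechanism in which truth-telling is $\varepsilon$-dominant has
\[
\Gamma\ge c_0\min\{L,\sqrt{L\ln(L/\varepsilon)}\}.
\]
This holds even if only basic strategies are allowed, payments are unbounded, and individual rationality is not required.
\end{theorem}

In this game $\mathcal O_1$ is a singleton, $\mathcal O_2=\{0,X,Y\}$ and $c=0$. Outcome $0$ is worth nothing to anyone. We name the types separately for the two players, with the following valuations.
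\[
\begin{array}{c|cccc|ccc}
&\multicolumn{4}{c|}{\text{player 1}}&\multicolumn{3}{c}{\text{player 2}}\\
&x&y&x'&y'&\ta&\tb&\tc\\\hline
X&3&-3&3&-2&-4&-604&2\\
Y&1&0&2&-1/1000&-4&-3&2
\end{array}
\]
Player 2's fourth type is an unused copy of $\tc$. The efficient outcome is $0$ if player 2 has type $\ta$ or $\tb$. If it has type $\tc$, the efficient outcome is $X$ for $x,x'$ and $Y$ for $y,y'$. Any other choice loses at least $1$. Under truth-telling, the expected number of inefficient days is therefore at most $\Gamma$.

The idea of the proof is as follows. Let player 2 bid $\tc$ slightly less often than announced. To keep player 1 truthful, the planner must still supply $Y$ to type $y$ at the announced rate. The daily incentive constraints then force it to choose $X$ on some days when player 2 bids $\tb$. Type $\tb$ must be compensated heavily for this, and type $\ta$ can profit by claiming the compensation. The planner can ignore these constraints only after bid sequences that an honest player 2 produces with very small probability.

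\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $L\ge2$, $\varepsilon\ge0$ and $s\in(0,1/2]$. We show that $\varepsilon$-dominance implies
\begin{equation}\label{eq:goal}
sL=O(\err),\qquad\text{where }\err=\Gamma+\sqrt L+\varepsilon e^{s^2L}.
\end{equation}
All constants hidden by $O(\cdot)$ are absolute. Rescaling the valuations to $[-1,1]$ changes only the constant in \eqref{eq:goal}, so we work with the table as written.

We repeatedly use the following fact. If a player reproduces the conditional law of another strategy's bids, then it also reproduces the joint law of bids, outcomes and payments. Only its valuations change.

Let $\theta_\pi$ put mass $\pi$ on $x$ and $1-\pi$ on $y$, and let $\theta'_\pi$ be the same distribution on $x',y'$. Let $\vartheta$ be uniform on $\{\ta,\tb,\tc\}$.

Put $L_1=\lfloor L/2\rfloor$, and let $\widetilde\pi$ be $3/L_1$ times the number of outcomes $X$ in the first $L_1$ days. Under truth-telling at $(\theta_\pi,\vartheta)$, the number of these days on which $X$ is efficient is binomial with parameters $(L_1,\pi/3)$. Hence
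\[
\E|\widetilde\pi-\pi|\le3(\Gamma+\sqrt{L_1})/L_1\le9(\Gamma+\sqrt L)/L.
\]
Let $J=\lfloor L/(144(\Gamma+\sqrt L))\rfloor$. If $J=0$, then \eqref{eq:goal} holds. Otherwise $L/J=O(\err)$. Partition $[1/2,3/4]$ into consecutive intervals $I_1,\dots,I_J$ of equal length, with midpoints $\pi_1,\dots,\pi_J$. By Markov's inequality,
\begin{equation}\label{eq:window}
\mathbb P(\widetilde\pi\in I_j)\ge1/2\quad\text{under truth-telling at }(\theta_{\pi_j},\vartheta).
\end{equation}

For $A\subseteq\{1,\dots,J\}$, define a basic strategy $S_A$ of player 2. It announces $\vartheta$, ignores its types, and on day $l$ bids $\ta,\tb,\tc$ with probabilities
\[
\eta_l=\Big(\frac{1+s_l}3,\ \frac13,\ \frac{1-s_l}3\Big).
\]
To define $s_l$, let $\Lambda_l=\prod_{k\le l}3\eta_k(\widehat\delta_2(k))$ be the likelihood ratio of these bids against uniform bids. Set $s_l=s$ if $l>L_1$, $\widetilde\pi\in\bigcup_{j\in A}I_j$ and $\Lambda_{l-1}<2e^{s^2L}$. Otherwise set $s_l=0$. Thus $\Lambda_L\le3e^{s^2L}$ always.

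For $t\in\{x,y\}$, let $\psi(t,o)=v_1(t',o)-v_1(t,o)$. Its nonzero values are $\psi(x,Y)=\psi(y,X)=1$ and $\psi(y,Y)=-1/1000$. Let $\Psi_A(\pi)$ be the expectation of $\sum_l\psi(\delta_1(l),o(l))$ when a truthful player 1 with supertype $\theta_\pi$ faces $S_A$.

\begin{lemma}\label{lem:window}
For some $j$, we have $\Psi_{\{j\}}(\pi_j)\le-(1-\pi_j)L/3000+O(\err)$.
\end{lemma}

\begin{proof}
Define $\Psi'_A(\pi)$ in the same way for the supertype $\theta'_\pi$, removing the primes from the argument of $\psi$. Let $G_A(\pi)$ be the truthful utility of $\theta'_\pi$ minus that of $\theta_\pi$, both against $S_A$. Each of these supertypes can imitate the other by adding or removing primes. Therefore
\begin{equation}\label{eq:sandwich}
\Psi_A(\pi)-\varepsilon\le G_A(\pi)\le\Psi'_A(\pi)+\varepsilon,
\end{equation}
and in particular $|G_A(\pi)|\le L+\varepsilon$.

Next, $\theta_{\pi_k}$ and $\theta_{\pi_{k-1}}$ can imitate each other by lying with probability $1/(4J)$ on each day. A lie changes the valuation by at most $6$. The same holds for the primed supertypes, so
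\[
|G_A(\pi_k)-G_A(\pi_{k-1})|\le3L/J+2\varepsilon.
\]

All the strategies $S_A$ agree through day $L_1$, and the events $\{\widetilde\pi\in I_j\}$ are disjoint. Hence $G_A-G_\emptyset=\sum_{j\in A}e_j$, where $e_j=G_{\{j\}}-G_\emptyset$. Applying the bounds above to $\emptyset$ and to the sets $\{k,\dots,J\}$ gives
\begin{align*}
\sum_{j=1}^Je_j(\pi_j)&=\sum_{j=1}^Je_j(\pi_1)+\sum_{k=2}^J\sum_{j=k}^J\big[e_j(\pi_k)-e_j(\pi_{k-1})\big]\\
&\le2(L+\varepsilon)+(J-1)(6L/J+4\varepsilon)\le8L+4J\varepsilon.
\end{align*}
So $e_j(\pi_j)=O(\err)$ from above for some $j$. By \eqref{eq:sandwich}, $\Psi_{\{j\}}(\pi_j)\le\Psi'_\emptyset(\pi_j)+O(\err)$.

Finally, $S_\emptyset$ bids like a truthful player with supertype $\vartheta$. Efficient outcomes would give $\psi$ the daily mean $-(1-\pi_j)/3000$, and each inefficient day changes the sum by at most $2$. Hence $\Psi'_\emptyset(\pi_j)\le-(1-\pi_j)L/3000+2\Gamma$.
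\end{proof}

Fix this $j$, and write $\pi=\pi_j$. The \emph{tilted run} is the play of a truthful player 1 with supertype $\theta_\pi$ against $S_{\{j\}}$. In this run, let $\nu(t_1,t_2,o)$ be the expected number of days with bids $(t_1,t_2)$ and outcome $o$. A dot denotes a sum over an argument. Put
\[
\sigma=\E\sum_ls_l,\qquad F=\nu(x,\cdot,Y)+\nu(y,\cdot,X),\qquad Z=\nu(\cdot,\tb,X).
\]

In the tilted run, $\Lambda_l/\Lambda_{l-1}$ has conditional mean $1+2s_l^2/3\le e^{s^2}$. Given the first $L_1$ days, Markov's inequality shows that $\Lambda_L<2e^{s^2L}$ with probability at least $1/2$. In that case the threshold was never reached, since $\Lambda_l$ stays constant once it is. Together with \eqref{eq:window}, this gives
\begin{equation}\label{eq:sigma}
\sigma\ge sL/8.
\end{equation}

We have $\Psi_{\{j\}}(\pi)=F-\nu(y,\cdot,Y)/1000$. Also $\nu(y,\tc,Y)\le(1-\pi)(L-\sigma)/3$, because player 1's current type is independent of player 2's current bid. Lemma~\ref{lem:window} and $1-\pi\ge1/4$ now yield
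\begin{equation}\label{eq:I}
\nu(y,\ta,Y)+\nu(y,\tb,Y)\ge\sigma/12+1000F-O(\err).
\end{equation}
The next two lemmas bound the left side in terms of $Z$ and $F$.

\begin{lemma}\label{lem:one}
$\nu(y,\tb,Y)\le6Z+F+2\varepsilon$.
\end{lemma}

\begin{proof}
Player 2 can carry out $S_{\{j\}}$ by first drawing the set $\mathcal B$ of days on which it bids $\tb$, including each day independently with probability $1/3$. On other days it bids $\ta$ with probability $(1+s_l)/2$, and $\tc$ otherwise. For each fixed $\mathcal B$, this is a basic strategy.

Against this strategy, let player 1 bid a fresh draw from $\theta_\pi$ on the days in $\mathcal B$, and bid truthfully otherwise. The law of its bids is unchanged, and its true types on the days in $\mathcal B$ are independent of all bids and outcomes. The gain is at most $\varepsilon$. The difference $v_1(x,\cdot)-v_1(y,\cdot)$ equals $6$ at $X$ and $1$ at $Y$, so averaging over $\mathcal B$ gives
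\[
\pi\big[6\nu(y,\tb,X)+\nu(y,\tb,Y)\big]-(1-\pi)\big[6\nu(x,\tb,X)+\nu(x,\tb,Y)\big]\le\varepsilon.
\]
The claim follows because $\pi\ge1/2$.
\end{proof}

Let $U$ be player 2's utility under truth-telling at $(\theta_\pi,\vartheta)$. Let $\overline U$ be its expected total utility in the tilted run when valuations are evaluated at its bids instead of its types.

\begin{lemma}\label{lem:two}
We have
\begin{align}
\overline U&\ge U-2\sigma-O(\err),\label{eq:nominal}\\
\nu(y,\ta,Y)&\le\tfrac32\nu(y,\tb,Y)+600F+O(\err).\label{eq:III}
\end{align}
\end{lemma}

\begin{proof}
Fix $\mathbf d\in\{x,y\}^L$, and let player 1 announce $\theta_\pi$ and bid this sequence. Let player 2 have supertype $\vartheta$ and announce it. Write $h_l$ for the list of player 2's bids and the outcomes through day $l$. Let $q_l(o\mid t)$ be the probability of outcome $o$ on day $l$, given $h_{l-1}$ and the bid $t$. Let $V_L(h_L)$ be minus player 2's expected total payment given $h_L$. These quantities do not depend on which basic strategy produced the bids.

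With $t$ and $\widehat t$ ranging over $\{\ta,\tb,\tc\}$, define by backward induction
\[
\Phi_l(t)=\max_{\widehat t}\sum_oq_l(o\mid\widehat t\,)\big[v_2(t,o)+V_l(h_{l-1},\widehat t,o)\big],\qquad V_{l-1}(h_{l-1})=\frac13\sum_t\Phi_l(t).
\]
Bidding a maximizer on every day is a basic strategy with utility $V_0$. Let $\rho_l(t)\ge0$ be the amount by which $\widehat t=t$ falls short of the maximum, and put $\rho_l=\sum_t\rho_l(t)$. Both $\Phi_l$ and $\rho_l$ are functions of $h_{l-1}$. By construction,
\begin{equation}\label{eq:ic}
\Phi_l(t)-\Phi_l(\widehat t\,)\ge\sum_oq_l(o\mid\widehat t\,)\big[v_2(t,o)-v_2(\widehat t,o)\big]-\rho_l(\widehat t\,).
\end{equation}

Suppose that the bids have conditional laws $\eta_l$. Telescoping $V_L-V_0$ shows that the utility evaluated at the bids is
\begin{equation}\label{eq:telescope}
V_0+\E\sum_l\Big[\frac{s_l}3\big(\Phi_l(\ta)-\Phi_l(\tc)\big)-\sum_t\eta_l(t)\rho_l(t)\Big].
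\end{equation}
With all $s_l=0$, this is the truthful utility against $\mathbf d$. That utility is thus at most $V_0$, and by $\varepsilon$-dominance it is at least $V_0-\varepsilon$. Hence $\E\sum_l\rho_l\le3\varepsilon$ under truth-telling. The law of $h_L$ under $S_{\{j\}}$ has density $\Lambda_L\le3e^{s^2L}$ with respect to its truthful law. Therefore
\begin{equation}\label{eq:regret}
\E\sum_l\rho_l\le9\varepsilon e^{s^2L}\le9\err\quad\text{under }S_{\{j\}}.
\end{equation}

The valuations of $\ta$ and $\tc$ differ by at most $6$, so $\Phi_l(\ta)-\Phi_l(\tc)\ge-6$. Insert this and \eqref{eq:regret} into \eqref{eq:telescope}, and average over $\mathbf d$ with independent entries of law $\theta_\pi$. This gives \eqref{eq:nominal}.

Adding \eqref{eq:ic} for the pairs $(\ta,\tb)$ and $(\tb,\ta)$ gives
\[
q_l(Y\mid\ta)\le q_l(Y\mid\tb)+600\,q_l(X\mid\ta)+\rho_l.
\]
Multiply by $\eta_l(\ta)$, which is at most $\frac32\eta_l(\tb)$, and sum over the days with $d_l=y$. Take expectations under $S_{\{j\}}$ and average over $\mathbf d$. Since $\nu(y,\ta,X)\le F$, the bound \eqref{eq:regret} gives \eqref{eq:III}.
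\end{proof}

By \eqref{eq:III} and Lemma~\ref{lem:one}, the left side of \eqref{eq:I} is at most $15Z+603F+O(\err)$. Consequently,
\begin{equation}\label{eq:Zlow}
15Z\ge\sigma/12+F-O(\err).
\end{equation}

We now bound $Z$ from above. Let $\vartheta^\circ$ put mass $2/3$ on $\ta$ and $1/3$ on $\tc$, and let $U^\circ$ be player 2's utility under truth-telling at $(\theta_\pi,\vartheta^\circ)$. A player with supertype $\vartheta^\circ$ can reproduce the tilted run as follows. It announces $\vartheta$. With type $\ta$, it bids $\ta$ or $\tb$ with equal probability. With type $\tc$, it bids $\ta$ with probability $s_l$, and $\tc$ otherwise. Since $v_2(\tc,\cdot)\ge v_2(\ta,\cdot)$,
\[
U^\circ+\varepsilon\ge\overline U+600Z-\nu(\cdot,\tb,Y)\ge U-2\sigma+594Z-2F-O(\err).
\]
The second inequality uses \eqref{eq:nominal}, Lemma~\ref{lem:one} and $\nu(x,\tb,Y)\le F$.

Conversely, $\vartheta$ can imitate $\vartheta^\circ$ by bidding $\ta$ in place of $\tb$. This changes its valuation only when the bid is $\ta$ and the outcome is not $0$. Such days are inefficient in the imitated run, so $U+\varepsilon\ge U^\circ-600\Gamma$. Adding the two imitation constraints gives
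\[
594Z\le2\sigma+2F+O(\err).
\]
On the other hand, \eqref{eq:Zlow} gives $594Z\ge36\cdot15Z\ge3\sigma+36F-O(\err)$. Hence $\sigma=O(\err)$, and \eqref{eq:sigma} proves \eqref{eq:goal}.

To finish, let $\varepsilon\le1$ and choose $s=\frac12\min\{1,\sqrt{\ln(L/\varepsilon)/L}\}$. Then $\varepsilon e^{s^2L}\le\varepsilon^{3/4}L^{1/4}\le\sqrt L$, so \eqref{eq:goal} becomes $sL=O(\Gamma+\sqrt L)$. Since $sL\ge\frac12\sqrt{L\ln L}$, the term $\sqrt L$ can be absorbed once $L$ exceeds an absolute constant. The theorem follows.
\end{proof}

\section{Application to Demand Response Markets}\label{sec:dr}

Consider a version of the demand response market of \cite{SD,SRD} with a fixed daily shortage. The operator buys reserve capacity $o_1$ a day ahead. In real time, it chooses curtailments $o_2=(x_1,\dots,x_n)$ and covers the remaining shortage from reserves or the spot market, at total cost $c(o_1,o_2)$. Provider $i$ has valuation $-\delta_ix_i^2/2$. Suppose that the parameters $\delta_i$ take finitely many values and are independent across providers and days, with fixed private distributions. Suppose also that the decisions lie in compact sets and that $c$ is continuous. After a change of units, Theorems~\ref{thm:long} and~\ref{thm:finite} apply.

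A provider whose bids stray too far from its forecast is dispatched according to simulated costs for the rest of the block. It is never charged more than a fixed amount per day. Under a contract for $L$ days, $O(\sqrt{L\ln L})$ audit days limit the expected total gain from manipulation to $1/L$, whatever the other providers do. We have not optimized the constants, which grow as the cost parameters become harder to tell apart. Theorem~\ref{thm:lower} concerns a different game, so a smaller loss may be possible in this market.

\section{Related Work}\label{sec:related}

The closest work is \cite{SD}, from which we take the model and the idea of checking type bids against supertype bids. Its mechanism is applied to demand response in \cite{SRD}. The one-shot game is due to Ieong, So and Sundararajan \cite{ISS}, who obtain sequential ex post incentive compatibility. Singhal, Mitridati and Romao \cite{SMR} recently added individual rationality under that solution concept, and Koumpis et al.\ \cite{KKTZ} obtain approximate Bayesian incentive compatibility in a two-stage energy market. The dynamic mechanisms of \cite{BV,AS} make truth-telling optimal against truthful opponents. Ma and Kumar \cite{MK} study a form of dominance for linear-quadratic-Gaussian agents.

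Our blocks combine two known ideas. The first is to link repeated decisions, as in Jackson and Sonnenschein \cite{JS}; see \cite{BK} for finite-sample bounds. In particular, we take from Escobar and Toikka \cite{ET} the device of testing reports and simulating those of a failing player until the end of a block. Their mechanism uses no transfers, and the law of the types is known. The second idea is to use transfers that insure a truthful player against the reports of others. This, and the decomposition \eqref{eq:split} that updates one report at a time, come from the guaranteed utility mechanisms of Cs\'oka \cite{Cs} and of Cs\'oka, Liu, Rodivilov and Teytelboym \cite{CLRT}. Prior-free versions appear in \cite{Cs2}. A utility guarantee bounds a truthful player's payoff from below. Dominance also needs an upper bound on a liar's payoff against other liars.

The audit fee is a quadratic scoring rule in the tradition of Brier \cite{Br}. Adding a strictly truthful component to absorb small incentives is also a known technique \cite{NST,FKKV}. The imitation inequalities in Section~\ref{sec:lower} are instances of the monotonicity conditions of Rochet \cite{Ro}. To our knowledge, the two-day audit with its settlement and the matching bounds of Theorems~\ref{thm:finite} and~\ref{thm:lower} are new.

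\section{Conclusion}\label{sec:conclusion}

With finitely many independent types and bounded valuations and costs, truth-telling can be made dominant for the long-run average, with bounded payments and no loss of average welfare. Over $L$ days, limiting the expected total gain from lying to $\varepsilon\le1$ costs welfare of order $\min\{L,\sqrt{L\ln(L/\varepsilon)}\}$ in the worst case. We leave open which games admit exact finite-horizon dominance at a sublinear loss.

\end{document}
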